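\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\pc}{p_j^{\mathrm{c}}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}

\title{Asymptotic normality of occurrence/exposure rates\\ through one characteristic function bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Bladt and Lemvig on the asymptotic normality of occurrence/exposure rates for Markov and semi-Markov jump processes on shrinking bins. The proof rests on one bound for the characteristic function of a single individual's contribution, which follows from the compensation formula and the inequality $|e^{ix}-1|\le|x|$. No central limit theorem is invoked, and no moment of the occurrence beyond the first is used. The same argument covers both models, with the original conditions on the bin widths and less smoothness, and it also gives asymptotic independence at distinct points.
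\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the occurrence/exposure (OE) rate, which estimates a transition intensity by the number of transitions observed in a bin divided by the time at risk in that bin. It is the estimator produced by Poisson regression, see \cite{Holford} and \cite{LairdOlivier}. When the bins are fixed and the intensity is constant on each of them, its asymptotic behaviour follows from likelihood theory for counting processes, see \cite{Borgan} and \cite{ABGK}.

Bladt and Lemvig \cite{BL} let the bins shrink with the sample size, and proved pointwise asymptotic normality for smooth intensities in the Markov and semi-Markov models (their Theorems 2.1 and 3.1). In each model they expand the means and variances of the occurrence and the exposure, verify a Lyapunov condition by an It\^o formula for fourth moments, and apply Lindeberg's theorem twice. A revision \cite{BLrev} drops their assumption of finite fourth moments and allows wider bins when the point of interest is at the centre. Our comparison of proofs is with \cite{BL}. Of the revision we have seen the statements but not the proofs, which according to its abstract also rest on classical central limit theorems.

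The other established route to such results goes through a martingale central limit theorem such as that of \cite{Rebolledo}. It is used for kernel estimators in \cite{RamlauHansen} and, with time-dependent covariates, in \cite{McKeagueUtikal} and \cite{NielsenLinton}. As noted in \cite{BLrev}, Theorem 1 of \cite{NielsenLinton} covers centred bins. That route is short once the martingale theorem is granted, but the normal limit then comes entirely from that theorem. Histogram estimators of hazards and intensities were studied earlier in \cite{LiuVanRyzin} and \cite{LeskowRozanski}.

Our contribution is a direct proof of both theorems of \cite{BL} that needs neither kind of central limit theorem. We combine one individual's occurrence $X$ and exposure $Y$ into the mean-zero variable $X-\bar\mu Y$. The compensation formula expresses its characteristic function as an integral over the bin. Since the bin is short, the exponential in that integral can be replaced by $1$, and the error is controlled by first moments. This gives inequality \eqref{eq:key} below, and the normal limit follows on taking an $n$th power.

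The ingredients are classical. Compensating the exponential of a counting process is the usual way to prove Watanabe's characterisation of the Poisson process (see Chapter II of \cite{Bremaud}), and the same device underlies many proofs of martingale limit theorems. The centring $\bar\mu$, an exposure-weighted average of the intensity, is the local least false parameter in Section 3.2 of \cite{Hjort}. The last step is that of the textbook proof of the iid central limit theorem. We claim only the resulting short proof.

Section \ref{sec:Markov} treats the Markov model and contains the whole probabilistic argument, as Proposition \ref{prop:main}. Section \ref{sec:semi} applies that proposition to the semi-Markov model, and Section \ref{sec:discussion} discusses the method. The corollaries are proved in Appendix \ref{app:proofs}. Appendix \ref{app:background} recalls the proof of the compensation formula.

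We work in the setting of \cite{BL}. Let $Z$ be a right-continuous jump process on a finite state space, and let $N_{jk}(t)$ be the number of its jumps from $j$ to $k\ne j$ in $(0,t]$. As there, we assume that all $\BE[N_{jk}(t)]$ are finite and that the censoring time $R$ is independent of $Z$. The sample consists of iid copies $(Z^\ell,R^\ell)$, $\ell=1,\dots,n$, and the states $j\neq k$ are fixed. We write $(\mathcal F_t)$ for the natural filtration of $Z$, and predictability refers to $\mathcal G_t=\mathcal F_t\vee\sigma(R)$. Integrals without limits are over $(0,\infty)$, neighbourhoods of $0$ are one-sided, and $N(0,0)$ is the point mass at $0$. A ratio with denominator zero is set to zero.

\section{The Markov model}\label{sec:Markov}

\subsection{Model specification}

In the Markov model with intensities $\mu_{jk}$, the process
\begin{equation}\label{eq:martingale}
M_{jk}(t)=N_{jk}(t)-\int_0^t 1_{(Z_{s-}=j)}\lambda(s)\,\dd s
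\end{equation}
is an $(\mathcal F_t)$-martingale for $\lambda(s)=\mu_{jk}(s)$. We use this only through the \emph{compensation formula} (Lemma \ref{lem:compensation}): if $V$ is a bounded, complex-valued, predictable process that vanishes after a fixed finite time, then
\begin{equation}\label{eq:compensation}
\BE\int V(s)\,\dd N_{jk}(s)=\BE\int V(s)1_{(Z_{s-}=j)}\lambda(s)\,\dd s.
\end{equation}
The censored occupation probability is denoted by $\pc(t)=\BP(Z_t=j,\ t\le R)$.

\subsection{Poisson regression for the Markov model}

Fix $t\geq0$. Given a deterministic partition of the time axis for each $n$, let $I_n=[t_{m-1},t_m)$ be the bin containing $t$, and let $\Delta_n$ be its length. The indicator of being at risk in this bin is the predictable process
\begin{equation}\label{eq:HMarkov}
H_n(s)=1_{(s\in I_n)}1_{(Z_{s-}=j)}1_{(s\le R)}.
\end{equation}
One individual contributes the occurrence and the exposure
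\begin{equation}\label{eq:XY}
X_n=\int H_n(s)\,\dd N_{jk}(s),\qquad Y_n=\int H_n(s)\,\dd s.
\end{equation}
The sample totals are $O_n=\sum_{\ell=1}^nX_n^\ell$ and $E_n=\sum_{\ell=1}^nY_n^\ell$, and the OE rate is $\hat\mu_{jk}(t)=O_n/E_n$. Replacing $Z_{s-}$ by $Z_s$, or $s\le R$ by $s<R$, changes $H_n$ at finitely many times and so does not affect $Y_n$.

\subsection{Main results}

The following statement contains Theorem 2.1 of \cite{BL}. That theorem assumes in addition that $\mu_{jk}$ is $C^2$ and $\pc$ is $C^1$ near $t$, that $\mu_{jk}(t)>0$, and that $N_{jk}$ has finite fourth moments.

\begin{thm}[Asymptotic normality (Markov)]\label{thm:Markov}
Suppose that $\mu_{jk}$ is Lipschitz near $t$, and that $\pc$ is continuous and positive at $t$. If $\Delta_n\to0$, $n\Delta_n\to\infty$ and $n\Delta_n^3\to0$, then
\[
\sqrt{n\Delta_n}\,\big(\hat\mu_{jk}(t)-\mu_{jk}(t)\big)\tod N\Big(0,\frac{\mu_{jk}(t)}{\pc(t)}\Big).
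\]
\end{thm}

For the proof, define the mean exposure and the average intensity in the bin by
\begin{equation}\label{eq:means}
\eta_n=\BE[Y_n],\qquad \bar\mu_n=\frac1{\eta_n}\,\BE\int\lambda(s)H_n(s)\,\dd s.
\end{equation}
We first prove normality around $\bar\mu_n$. The particular forms of $\lambda$ and $H_n$ play no part in this, so we state the result in a way that also serves Section \ref{sec:semi}.

\begin{prop}[Normality around the bin average]\label{prop:main}
Let \eqref{eq:compensation} hold for a predictable process $\lambda\ge0$. Let $K$ be a constant, $I_n$ deterministic intervals of lengths $\Delta_n\to0$, and $H_n$ predictable $\{0,1\}$-valued processes such that
\[
H_n(s)=1\quad\Longrightarrow\quad s\in I_n,\quad Z_{s-}=j,\quad \lambda(s)\le K.
\]
With the notation \eqref{eq:XY} and \eqref{eq:means}, suppose that $n\eta_n\to\infty$ and $\bar\mu_n\to\mu$. Then
\[
\sqrt{n\eta_n}\,\Big(\frac{O_n}{E_n}-\bar\mu_n\Big)\tod N(0,\mu).
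\]
\end{prop}

\begin{proof}
The assumptions give $0\le Y_n\le\Delta_n$ and $0\le\bar\mu_n\le K$, and \eqref{eq:compensation} gives $\BE[X_n]=\bar\mu_n\eta_n$. Let $\varphi_n$ be the characteristic function of $X_n-\bar\mu_nY_n$. Fix $n$ and $\theta\in\BR$, and put
\[
D(s)=\int_{(0,s]}H_n\,\dd N_{jk}-\bar\mu_n\int_0^sH_n(v)\,\dd v,\qquad F(s)=e^{i\theta D(s-)}.
\]
The process $e^{i\theta D}$ starts at $1$. It is multiplied by $e^{i\theta}$ at each of the finitely many jumps of $D$, and between them it is absolutely continuous with derivative $-i\theta\bar\mu_nFH_n$. Therefore
\[
e^{i\theta(X_n-\bar\mu_nY_n)}-1=(e^{i\theta}-1)\int FH_n\,\dd N_{jk}-i\theta\bar\mu_n\int FH_n\,\dd s.
\]
As $F$ is bounded, adapted and left-continuous, \eqref{eq:compensation} applies to $V=FH_n$ and yields
\begin{equation}\label{eq:identity}
\varphi_n(\theta)-1=\BE\int Fg\,\dd s,\qquad\text{where } g=\big((e^{i\theta}-1)\lambda-i\theta\bar\mu_n\big)H_n.
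\end{equation}
We now replace $F$ by $1$. By \eqref{eq:means}, $\BE\int g\,\dd s=\bar\mu_n\eta_n(e^{i\theta}-1-i\theta)$. To bound the error, use $|e^{ix}-1|\le|x|$ twice:
\begin{equation}\label{eq:bounds}
\int|g|\,\dd s\le2K\Delta_n|\theta|,\qquad
\BE\Big[\sup_s|F(s)-1|\Big]\le|\theta|\,\BE[X_n+\bar\mu_nY_n]\le2K\eta_n|\theta|.
\end{equation}
The first bound holds on every path, so the error is at most the product of the two:
\begin{equation}\label{eq:key}
\big|\varphi_n(\theta)-1-\bar\mu_n\eta_n(e^{i\theta}-1-i\theta)\big|\le4K^2\Delta_n\eta_n\theta^2.
\end{equation}

Fix $z\in\BR$ and take $\theta=\theta_n=z/\sqrt{n\eta_n}$. Then $\theta_n\to0$ and $\eta_n\theta_n^2=z^2/n$, so \eqref{eq:key} gives $\varphi_n(\theta_n)=1-\mu z^2/(2n)+o(1/n)$. Hence $\varphi_n(\theta_n)^n\to e^{-\mu z^2/2}$. Since the individuals are iid, L\'evy's continuity theorem gives
\[
\frac{O_n-\bar\mu_nE_n}{\sqrt{n\eta_n}}\tod N(0,\mu).
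\]
Finally, $E_n/(n\eta_n)$ has mean $1$ and variance at most $\BE[Y_n^2]/(n\eta_n^2)\le\Delta_n/(n\eta_n)\to0$, so it tends to $1$ in probability. Dividing by it, we obtain the claim from Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Markov}]
Take $H_n$ as in \eqref{eq:HMarkov}. By Fubini's theorem and continuity at $t$,
\[
\eta_n=\int_{I_n}\pc(s)\,\dd s\sim\Delta_n\pc(t),
\]
so $n\eta_n\to\infty$. Let $L$ be a Lipschitz constant for $\mu_{jk}$ near $t$. For large $n$ we have $|\lambda(s)-\mu_{jk}(t)|\le L\Delta_n\le1$ on $I_n$. We may thus take $K=\mu_{jk}(t)+1$, and the average $\bar\mu_n$ also lies within $L\Delta_n$ of $\mu_{jk}(t)$. Proposition \ref{prop:main} applies with $\mu=\mu_{jk}(t)$, and the theorem follows from
\[
\sqrt{n\Delta_n}\,\big(\hat\mu_{jk}(t)-\mu_{jk}(t)\big)
=\sqrt{\frac{\Delta_n}{\eta_n}}\cdot\sqrt{n\eta_n}\,\Big(\frac{O_n}{E_n}-\bar\mu_n\Big)+O\big(\sqrt{n\Delta_n^3}\big).\qedhere
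\]
\end{proof}

The same calculation handles several bins at once. For two points, the next result is in \cite{BL}.

\begin{cor}[Asymptotic independence (Markov)]\label{cor:Markov}
Let the partitions be equidistant, and let the assumptions of Theorem \ref{thm:Markov} hold at each of finitely many distinct times. Then the convergence holds jointly at these times, and the limits are independent.
\end{cor}

\section{The semi-Markov model}\label{sec:semi}

\subsection{Model specification}

Let $U_s$ be the time elapsed at $s$ since the last jump of $Z$, with $U_s=s$ before the first jump. In the semi-Markov model, \eqref{eq:martingale} is a martingale for the predictable process
\[
\lambda(s)=\mu_{jk}(s,U_{s-}),
\]
so \eqref{eq:compensation} holds for this $\lambda$. We write $\pc(t,u)=\BP(Z_t=j,\ U_t\le u,\ t\le R)$, and $\partial_2\pc$ for the derivative with respect to $u$.

\subsection{Poisson regression for the semi-Markov model}

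Fix $0\le u<t$. The bin containing $(t,u)$ is now a box
\[
B_n=I_n^{(1)}\times I_n^{(2)}=[t_{m_1-1},t_{m_1})\times[u_{m_2-1},u_{m_2}),
\]
with side lengths $\Delta_n^{(1)}$ and $\Delta_n^{(2)}$. The at-risk indicator is the predictable process
\begin{equation}\label{eq:Hsemi}
H_n(s)=1_{((s,U_{s-})\in B_n)}1_{(Z_{s-}=j)}1_{(s\le R)}.
\end{equation}
Occurrence and exposure are again given by \eqref{eq:XY}, and the OE rate is $\hat\mu_{jk}(t,u)=O_n/E_n$.

\subsection{Main results}

The following statement contains Theorem 3.1 of \cite{BL}. That theorem assumes in addition that $\mu_{jk}$ and $\pc$ are $C^2$ near $(t,u)$, that $\mu_{jk}(t,u)>0$, and that $N_{jk}$ has finite fourth moments.

\begin{thm}[Asymptotic normality (semi-Markov)]\label{thm:semi}
Suppose that, near $(t,u)$, the intensity $\mu_{jk}$ is Lipschitz and $\partial_2\pc$ exists and is continuous, with $\partial_2\pc(t,u)>0$. If
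\begin{enumerate}
\item[(i)] $\Delta_n^{(1)}\to0$ and $\Delta_n^{(2)}\to0$,
\item[(ii)] $n\Delta_n^{(1)}\Delta_n^{(2)}\to\infty$,
\item[(iii)] $n\big(\Delta_n^{(1)}\big)^3\Delta_n^{(2)}\to0$ and $n\Delta_n^{(1)}\big(\Delta_n^{(2)}\big)^3\to0$,
\end{enumerate}
then
\[
\sqrt{n\Delta_n^{(1)}\Delta_n^{(2)}}\,\big(\hat\mu_{jk}(t,u)-\mu_{jk}(t,u)\big)\tod N\Big(0,\frac{\mu_{jk}(t,u)}{\partial_2\pc(t,u)}\Big).
\]
\end{thm}

\begin{proof}
Let $a_n$ be the area of $B_n$ and $\delta_n$ its diameter. Conditions (i)--(iii) say that $\delta_n\to0$, $na_n\to\infty$ and $na_n\delta_n^2\to0$. Take $H_n$ as in \eqref{eq:Hsemi}.

Since $U$ has slope one between jumps, it takes any given value only finitely often in $I_n^{(1)}$. Thus neither the left limits in \eqref{eq:Hsemi} nor the endpoints of $I_n^{(2)}$ affect $Y_n$. For large $n$, Fubini's theorem gives
\begin{equation}\label{eq:exposure}
\eta_n=\int_{I_n^{(1)}}\big(\pc(s,u_{m_2})-\pc(s,u_{m_2-1})\big)\,\dd s
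=\iint_{B_n}\partial_2\pc(s,v)\,\dd v\,\dd s\sim a_n\,\partial_2\pc(t,u),
\end{equation}
so $n\eta_n\to\infty$.

Let $L$ be a Lipschitz constant for $\mu_{jk}$ near $(t,u)$. For large $n$ we have $|\lambda(s)-\mu_{jk}(t,u)|\le L\delta_n\le1$ whenever $H_n(s)=1$, and hence $|\bar\mu_n-\mu_{jk}(t,u)|\le L\delta_n$. Proposition \ref{prop:main} applies with $I_n=I_n^{(1)}$, $\mu=\mu_{jk}(t,u)$ and $K=\mu+1$. The theorem follows from
\[
\sqrt{na_n}\,\big(\hat\mu_{jk}(t,u)-\mu_{jk}(t,u)\big)
=\sqrt{\frac{a_n}{\eta_n}}\cdot\sqrt{n\eta_n}\,\Big(\frac{O_n}{E_n}-\bar\mu_n\Big)+O\big(\sqrt{na_n\delta_n^2}\big).\qedhere
\]
\end{proof}

The next result is in \cite{BL} for two points with different times. Here the points may also differ in duration only.

\begin{cor}[Asymptotic independence (semi-Markov)]\label{cor:semi}
Let the partitions be equidistant in each coordinate, and let the assumptions of Theorem \ref{thm:semi} hold at each of finitely many distinct points. Then the convergence holds jointly at these points, and the limits are independent.
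\end{cor}

Because Proposition \ref{prop:main} places no rate condition on the bias, it also gives the refinement in Remarks 2.2 and 3.2 of \cite{BLrev}.

\begin{cor}[Centred bins]\label{cor:centred}
Suppose that the point of interest is the centre of its bin for every $n$. Suppose also that, near this point, $\mu_{jk}$ is $C^2$ and $\pc$ (Markov) or $\partial_2\pc$ (semi-Markov) is $C^1$. Then Theorems \ref{thm:Markov} and \ref{thm:semi} hold with the exponent $3$ replaced by $5$ in the conditions on the bin widths.
\end{cor}

\section{Discussion and further work}\label{sec:discussion}

Inequality \eqref{eq:key} takes the place of the variance expansions, the fourth moment formula, the two Lyapunov lemmata and the applications of Lindeberg's theorem in \cite{BL}. It replaces the martingale central limit theorem in the other route. Its main term is the exponent of a centred Poisson law with parameter $\bar\mu_n\eta_n$, so the normal shape and the limiting variance are obtained together. Repeated transitions by one individual need no separate treatment, and the exposure enters only through its mean and the bound $Y_n\le\Delta_n$.

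The Markov property was not used beyond \eqref{eq:compensation}, so Proposition \ref{prop:main} allows the intensity to depend on more of the past than the current duration. Independence between individuals, however, is needed to take the $n$th power. The argument therefore does not cover censoring schemes that couple individuals, for which martingale limit theorems remain the natural tool. Nor does it cover partitions chosen from the same data, a problem raised in \cite{BL}.

\appendix

\section{Additional proofs}\label{app:proofs}

We treat the two models together. Let $a_n$ be the length or area of a bin, $\delta_n$ its diameter, and $\Delta_n$ its length in the time direction. Put $f=\pc$ in the Markov model and $f=\partial_2\pc$ in the semi-Markov model.

\begin{proof}[Proof of Corollaries \ref{cor:Markov} and \ref{cor:semi}]
Let $x_1,\dots,x_d$ be the points. We mark the quantities belonging to the bin of $x_r$ by a subscript $r$, suppress their index $n$, and take a common bound $K$. Fix $z_1,\dots,z_d\in\BR$ and put
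\[
\theta_r=\frac{z_r}{\sqrt{n\eta_r}},\qquad
F(s)=\exp\Big(i\sum_r\theta_rD_r(s-)\Big),\qquad
g=\sum_r\big((e^{i\theta_r}-1)\lambda-i\theta_r\bar\mu_r\big)H_r.
\]
For large $n$ the bins are disjoint, so no two of the $D_r$ jump at the same time. The derivation of \eqref{eq:identity} then gives
\[
\psi_n:=\BE\exp\Big(i\sum_r\theta_r(X_r-\bar\mu_rY_r)\Big)=1+\BE\int Fg\,\dd s.
\]
As in \eqref{eq:bounds}, replacing $F$ by $1$ causes an error of at most
\[
\Big(2K\Delta_n\sum_r|\theta_r|\Big)\Big(2K\sum_r\eta_r|\theta_r|\Big)=O(\Delta_n/n),
\]
where we used $\eta_r\sim a_nf(x_r)$ and $f(x_r)>0$. Hence
\[
\psi_n=1+\sum_r\bar\mu_r\eta_r(e^{i\theta_r}-1-i\theta_r)+o(1/n)
=1-\frac1{2n}\sum_r\mu_{jk}(x_r)z_r^2+o(1/n),
\]
and $\psi_n^n\to\prod_r\exp(-\mu_{jk}(x_r)z_r^2/2)$. By the continuity theorem in $\BR^d$, the variables $(O_r-\bar\mu_rE_r)/\sqrt{n\eta_r}$ converge jointly to independent $N(0,\mu_{jk}(x_r))$ variables. We have already shown that $E_r/(n\eta_r)\to1$ in probability and that $\sqrt{na_n}\,(\bar\mu_r-\mu_{jk}(x_r))\to0$ for each $r$. Slutsky's lemma finishes the proof.
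\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:centred}]
Let $x$ be the point and $B_n$ its bin. The identity $\eta_n=\int_{B_n}f$ was derived for an arbitrary small interval or box near $x$, so the mean exposure, viewed as a measure, has density $f$ there. Consequently
\[
\eta_n\big(\bar\mu_n-\mu_{jk}(x)\big)=\int_{B_n}\big(\mu_{jk}(y)-\mu_{jk}(x)\big)f(y)\,\dd y.
\]
The integrand equals $f(x)\nabla\mu_{jk}(x)\cdot(y-x)+O(\delta_n^2)$, and the linear term integrates to zero over a centred bin. Thus $\bar\mu_n-\mu_{jk}(x)=O(\delta_n^2)$. The conditions with exponent $3$ were used only to ensure that $\sqrt{na_n}\,(\bar\mu_n-\mu_{jk}(x))\to0$. This now follows from $na_n\delta_n^4\to0$, which is equivalent to the conditions with exponent $5$.
\end{proof}

\section{Background on counting processes}\label{app:background}

The compensation formula is standard, see Chapter II of \cite{Bremaud}. We include its proof for completeness.

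\begin{lem}\label{lem:compensation}
Let $\lambda\ge0$ be predictable, and let $M_{jk}$ in \eqref{eq:martingale} be an $(\mathcal F_t)$-martingale. Then \eqref{eq:compensation} holds for every bounded, complex-valued, $(\mathcal G_t)$-predictable process $V$ that vanishes after a fixed time $T<\infty$.
\end{lem}

\begin{proof}
Since $R$ is independent of $Z$, the process $M_{jk}$ is also a $(\mathcal G_t)$-martingale. The two sides of \eqref{eq:compensation} are the integrals of $V$ against two measures on the predictable $\sigma$-field of $\Omega\times(0,T]$, each of total mass $\BE[N_{jk}(T)]<\infty$. By the martingale property, these measures agree on the sets $A\times(a,b]$ with $0\le a\le b\le T$ and $A\in\mathcal G_a$. Such sets form a $\pi$-system that generates the predictable $\sigma$-field, so the measures coincide.
\end{proof}

\end{document}
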